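# Optimal Depth of Stable Dilated Recurrent Neural Network Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dilated recurrent neural network (RNN) wave functions use about $\log_2N$ layers to join the sites of an $N$-spin chain by short paths, and their power-law correlations have been attributed to this geometry. Here we determine how much of this depth is needed when the width is unrestricted and the network is stable, meaning that it has bounded hidden states, a contracting recurrence and bounded gain. For correlations the depth can be reduced exponentially: $\log_2\log N+O(1)$ layers are necessary and sufficient for a power law across the chain. At this depth and polynomial width, a network can reproduce all $2^N$ computational-basis correlators of the critical Ising ground state to inverse-polynomial accuracy. For the energy almost no reduction is possible. In the thermodynamic limit, the smallest error per site with $L$ layers is $4^{-L}$ for the critical Ising chain and $2^{-L}$ for the Cluster state, up to powers of $L$. The proofs use neither linearization nor perturbation theory. The constructions use wide networks and do not address training.

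## I. Introduction

RNN wave functions represent a many-body state as a product of conditional amplitudes, which allows exact sampling [1]. Their difficulty with distant sites led Ayub, Aboussalah and Hibat-Allah [2] to use dilated connections [3], in which layer $l$ looks back $2^{l-1}$ sites. With $\lceil\log_2N\rceil$ layers, any two sites are joined by a path of logarithmic length. For a linearized model with aligned signs, Ref. [2] deduces a power-law lower bound on the first-order two-point function. It also reports accurate simulations of the critical transverse-field Ising model (TFIM) and of the Cluster state. It leaves open whether logarithmic depth is necessary for any of these tasks.

Related work concerns other resources. Yang et al. [4] connect neural representability to conditional correlations and identify the Cluster state as a difficult case. Lu et al. [5] and Qian and Wang [6] bound the information that a network must store at a cut. A wider network can always meet such a bound, although Ref. [6] observes an empirical learning horizon that widening does not remove. Kim-Morgen, Wang and Ma [7] find the window length needed to represent a classical Boltzmann distribution exactly, and ask what suffices at finite accuracy. Finite-depth scaling at criticality has been studied for quantum circuits [8]. A circuit has a strict light cone, whereas an autoregressive model does not.

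In this work, we find the required depth for stable networks of arbitrary width. Stability, in the sense of Miller and Hardt [9], is the nonlinear counterpart of the condition on the recurrent eigenvalues in Ref. [2]. With the stability constants fixed, the results are as follows.

| Task | Layers necessary and sufficient |
|---|---|
| Power-law two-point function on $N$ sites | $\log_2\log N+O(1)$ |
| All $Z$ correlators of the critical TFIM to accuracy $N^{-q}$ | $\log_2\log N+O(1)$ |
| Critical TFIM energy per site to accuracy $\delta$, as $N\to\infty$ | $\frac12\log_2(1/\delta)+O(\log\log(1/\delta))$ |
| Cluster state energy per site to accuracy $\delta$, as $N\to\infty$ | $\log_2(1/\delta)+O(\log\log(1/\delta))$ |

The first two rows are possible because the sampled spins are fed back into the network and can serve as an error-correcting memory. This memory is classical, so it cannot entangle distant regions. The last two rows give the energy cost of the missing entanglement.

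## II. Methods

### A. Dilated RNN Wave Functions

For $\sigma\in\{\pm1\}^N$, the normalized state $\Psi$ has amplitudes
$$
\psi(\sigma)=\prod_{n=1}^N\sqrt{p_n(\sigma_n)}\,e^{i\phi_n(\sigma_n)},\qquad p_n(s)=\frac{e^{so_n}}{2\cosh o_n}.
$$
The outputs are computed from the earlier spins by
$$
h_n^{(l)}=F_l\big(h^{(l)}_{n-2^{l-1}},h_n^{(l-1)}\big)\quad(1\le l\le L),\qquad \big(o_n,\phi_n(\pm1)\big)=F_{\rm out}\big(h_n^{(L)}\big).
$$
Here $h_n^{(0)}$ is the one-hot encoding of $\sigma_{n-1}$, with $h_1^{(0)}=0$, and $h_n^{(l)}=0$ for $n\le0$. The network is *positive* if all phases vanish.

We write $X,Y,Z$ for the Pauli matrices and $Z_S=\prod_{i\in S}Z_i$. The connected two-point function is $C_{ij}=\langle Z_iZ_j\rangle-\langle Z_i\rangle\langle Z_j\rangle$. For a Hamiltonian $H$ with ground-state energy $E_0$, the error per site is $\delta(\Psi)=(\langle H\rangle_\Psi-E_0)/N$.

### B. Stability

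Let $0<\lambda<1$ and $G\ge1$. A network is *$(\lambda,G)$-stable* if all hidden entries lie in $[-1,1]$ and
$$
\begin{aligned}
\|F_l(h,x)-F_l(h',x')\|&\le\lambda\|h-h'\|+G\|x-x'\|,\\
\|F_{\rm out}(h)-F_{\rm out}(h')\|&\le G\|h-h'\|.
\end{aligned}
$$
The norm is the maximum norm, and the inequalities are required only for arguments that actually occur. The widths and the form of the cells are arbitrary.

For a tanh cell, it suffices that the recurrent and input weight matrices have absolute row sums at most $\lambda$ and $G$. The sign-aligned linear model of Ref. [2] is stable after its hidden coordinates are rescaled, provided its total coupling is bounded. A trained gated network need not be stable.

### C. Memory Length

Define
$$
\Delta_m=\frac{8G^2}{1-\lambda}\,\lambda^{m/2^L},\qquad
\ell_*=\left\lceil\frac{2^L}{1-\lambda}\ln\frac{80\,G^2\,2^L}{(1-\lambda)^2}\right\rceil .
$$
Since $1-\lambda^{1/2^L}\ge(1-\lambda)2^{-L}$ and $\lambda\le e^{-(1-\lambda)}$,
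$$
\sum_{m\ge0}\Delta_m\le\frac{8G^2\,2^L}{(1-\lambda)^2},\qquad \sum_{m\ge\ell_*}\Delta_m\le\frac1{10}.\tag{1}
$$
For fixed $\lambda$ and $G$, the *memory length* $\ell_*$ is of order $L2^L$.

Three lemmas, stated and proved in Appendix C, describe this memory. By Lemma 1, spins more than $m$ sites back change $\ln p_n$ by at most $\Delta_m$. By Lemma 2, a stable network therefore obeys an entanglement-witness inequality across every gap of $\ell_*$ sites.

Lemma 3 is a converse. A *window rule of range $\ell$* assigns outputs to each word of length at most $\ell$, and at site $n$ uses the word formed by the last $\min(n-1,\ell)$ spins. Every window rule of range $2^L$ with bounded outputs is realized by a stable $L$-layer ReLU network.

## III. Results

We use the two benchmarks of Ref. [2]. The first is the periodic TFIM,
$$
H_{\rm TFIM}=-\sum_{i=1}^NZ_iZ_{i+1}-g\sum_{i=1}^NX_i,
$$
at the critical point $g=1$ unless stated otherwise. The second is the Cluster Hamiltonian, with $K_k=X_{k-1}Z_kX_{k+1}$ and $E_0=-N$:
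$$
H_{\rm Cl}=-\sum_{k=2}^{N-2}K_k-Z_1X_2-X_{N-1}X_N-X_{N-2}Z_{N-1}Z_N .
$$

### A. Correlation Functions

**Theorem 1.** *Fix $\lambda\in(0,1)$ and $q>0$. In each case below there is a constant $G$ such that, for all large $N$, some positive $(\lambda,G)$-stable network with $L\le\log_2\log N+O(1)$ layers and width $N^{O(1)}$ has the stated property. No constant depends on $N$ or $\Phi$.*

*(a) For fixed $a\in(0,1)$ and any given $N$-spin state $\Phi$,*
$$
\big|\langle Z_S\rangle_\Psi-a^{|S|}\langle Z_S\rangle_\Phi\big|\le N^{-q}\quad\text{for all }S\subseteq\{1,\dots,N\}.
$$

*(b) If $\Phi$ is the critical TFIM ground state, the same holds with $a=1$.*

*(c) For fixed $\eta>0$ and $0<\kappa<1/(2-2^{-\eta})$, we have $\big|C_{ij}-\kappa|i-j|^{-\eta}\big|\le N^{-q}$ for all $i\ne j$.*

In these networks a path across distance $r$ has at least of order $r/\log N$ edges, so short paths are not the source of the power law. The network stores polynomially many configurations and emits a noisy copy of one of them. The last $O(\log N)$ spins identify the configuration and the position within it.

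**Theorem 2.** *There are constants $c_0$ and $r_0$, depending only on $\lambda$ and $G$, with the following property. If $r=|i-j|\ge r_0$, then every $(\lambda,G)$-stable network with $L\le\log_2\ln r-c_0$ satisfies $|C_{ij}|\le\exp(-r^{1/5})$.*

The depth in Theorem 1 is therefore optimal up to an additive constant. This includes case (b), where the target has $C_{1N}$ of order one. Both theorems are proved in Appendix A.

### B. 1D Transverse-Field Ising Model

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that the following holds for the critical TFIM.*

*(a) If $N\ge c_2\ell_*$, every $(\lambda,G)$-stable network has $\delta(\Psi)\ge c_1/\ell_*^2$.*

*(b) If $G\ge4/\lambda$, then for every $L$ some positive $(\lambda,G)$-stable network with $L$ layers has $\delta(\Psi)\le c_2L^34^{-L}+3/N$.*

For fixed $\lambda$ and $G\ge4/\lambda$, the optimal error as $N\to\infty$ thus lies between constant multiples of $L^{-2}4^{-L}$ and $L^34^{-L}$.

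The lower bound cannot come from missing $Z$ correlations, by Theorem 1(b). It uses three pairs of Majorana modes that straddle a gap of length $\ell_*$. In the ground state each pair is almost perfectly correlated. A stable network must spoil at least one pair, and doing so at every position costs an energy density of order $\ell_*^{-2}$.

Maximal Bell correlations in free-fermion vacua go back to Summers and Werner [10]. Our profiles are lattice versions of the near-extremizers of Dudal and Vandermeersch [11], and three Majorana operators per side also appear in Ref. [12]. The additional step here is an operator inequality that converts the loss of these correlations into energy.

### C. The 1D Cluster State

**Theorem 4.** *There is an absolute constant $c_3$ such that the following holds for $H_{\rm Cl}$.*

*(a) Every $(\lambda,G)$-stable network has $\langle H_{\rm Cl}\rangle-E_0\ge\frac12\big\lfloor(N-3)/(\ell_*+3)\big\rfloor$.*

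*(b) If $G\ge4/\lambda$, then for every $L$ some $(\lambda,G)$-stable network with $L$ layers has $\delta(\Psi)\le c_3L^22^{-L}+6/N$.*

To leading order, the gapped Cluster state needs twice as many layers as the critical TFIM for the same error per site. Moreover, a total energy error below $1/2$ for the Cluster state, or of order $1/N$ for the TFIM, forces $\ell_*=\Omega(N)$. For fixed $\lambda$ and $G$ this means
$$
L\ge\log_2N-\log_2\log N-O(1).
$$
Theorems 3 and 4 are proved in Appendix B.

## IV. Conclusions

For stable networks, the depth $\log_2N$ of Ref. [2] is exponentially more than a power law requires, but to leading order it is necessary for resolving the ground-state energy of either benchmark. The networks of Theorem 1(b) match every $Z$ correlator of the critical state, and yet their total energy error is $\Omega\big(N/(\log N\log\log N)^2\big)$. Agreement of these correlators therefore does not certify a variational state. The energy lower bounds use only Lemma 2, so they also hold for causal convolutional and local-attention models, with $\ell_*$ replaced by the receptive field.

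Several questions remain. The energy bounds differ by powers of $L$. Our upper bounds use lookup tables of width up to $2^{2^L+2}$, and we have not shown that narrow or trained networks attain them. The constant $c_1$ is too small to constrain simulations at $N=100$. Finally, some assumption like stability is needed: a single non-contracting layer that tracks two parities satisfies every bulk term of $H_{\rm Cl}$ (Appendix B.3).

## Appendix A: Depth needed for correlation functions

### 1. Proof of Theorem 1(a)

Flipping each spin independently with probability $\epsilon$ multiplies $\langle Z_S\rangle$ by $(1-2\epsilon)^{|S|}$. Choose $\epsilon\in(0,1/16)$ with $(1-16\epsilon)(1-2\epsilon)=a$. Let $P'$ be the Born distribution of $\Phi$ followed by independent flips of probability $8\epsilon$. Under $P'$, each spin takes either value with probability at least $8\epsilon$, conditionally on any other spins.

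Put $M=\lceil8N^{2q+1}\rceil$, and let $\ell=2^L$ be the least power of two with $e^{-\epsilon\ell/3}\le(MN)^{-3}$. Then $\ell=O(\log N)$. As in Shannon's random coding argument, draw $y^1,\dots,y^M$ independently from $P'$. For large $N$, the following two properties hold together with positive probability.

*(i) Every empirical correlator of the sample is within $N^{-q}/2$ of its value under $P'$.* By Hoeffding's inequality and a union bound, this fails with probability at most $2^{N+1}e^{-N}$.

*(ii) Any two windows of $\ell$ consecutive spins, taken from different samples or different positions, differ in more than $4\epsilon\ell$ places.* Reveal the samples in turn, each from left to right. Each of the $\ell$ comparisons is decided when its later spin is revealed, and it gives a difference with conditional probability at least $8\epsilon$. This remains true when the windows overlap. The number of differences therefore dominates a binomial variable with mean $8\epsilon\ell$. By Chernoff's bound, (ii) fails with probability at most $(MN)^2e^{-\epsilon\ell}$.

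Fix such a sample. Let $\mu$ be the law of $(y^\alpha_n\xi_n)_{n\le N}$, where $\alpha$ is uniform and the $\xi_n$ are independent signs, negative with probability $\epsilon$. By (i), the correlators of $\mu$ are within $N^{-q}/2$ of $a^{|S|}\langle Z_S\rangle_\Phi$.

Define a window rule as follows. For $n\le\ell$, use $\mu(\sigma_n\mid\sigma_{<n})$. For $n>\ell$, find the stored window that is nearest in Hamming distance to the last $\ell$ spins, among those that end before site $N$, and break ties in a fixed order. Output the stored spin that follows this window, flipped with probability $\epsilon$. All conditional probabilities lie in $[\epsilon,1-\epsilon]$. Lemma 3 therefore gives a stable network with $G=\lambda^{-1}\ln(1/\epsilon)$ and width $N^{O(1)}$.

Couple this network to $\mu$ by using the same first $\ell$ spins and the same later flips $\xi_n$. Suppose that every window contains at most $2\epsilon\ell$ flips. By (ii) and induction on $n$, the nearest stored window is then always the correct one, and the two configurations coincide. By Chernoff's bound, the exceptional event has probability at most $Ne^{-\epsilon\ell/3}\le N^{-q}/4$. Each correlator thus changes by at most $N^{-q}/2$. ∎

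### 2. Proof of Theorem 1(b) and (c)

For (b), we show that the Born distribution of $\Phi$ is itself a noisy version of a probability distribution. Fix $a$ by $(1-a)/(1+a)=e^{-8}/16$, and set
$$
P_0(x)=\Big\langle\prod_i\frac{1+x_iZ_i/a}{2}\Big\rangle_\Phi .
$$
This function sums to one and has correlators $a^{-|S|}\langle Z_S\rangle_\Phi$. If it is positive, then part (a) applied to the state with amplitudes $\sqrt{P_0}$ proves (b).

Fix $x$, and let $\theta_i(s)$ equal $1$ if $s=x_i$ and $-e^{-8}/16$ otherwise. The state $\Phi$ has positive amplitudes and is an eigenvector of $e^{-H}$. It therefore suffices to show that $e^{-H}\prod_i\theta_i(Z_i)\,e^{-H}$ has positive matrix elements. By the Feynman–Kac formula, each element is a positive multiple of
$$
\int\prod_{i=1}^N\pi_i(d\omega_i)\,\theta_i(\omega_i(0))\,W(\omega_i,\omega_{i+1}),\qquad W(\omega,\omega')=e^{\int_{-1}^1\omega\omega'\,dt}.\tag{2}
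$$
Here $\omega_{N+1}=\omega_1$, and $\pi_i$ is the law of a spin that flips at rate one during $[-1,1]$, conditioned on its two end values. Under $\pi_i$, each value of $\omega(0)$ has probability at least $\sinh^2(1)/\cosh(2)>1/3$.

Call $\sup f/\inf f$ the *spread* of a positive function $f$. The spread of $W$ is at most $e^4$. If $f$ has spread at most $4e^8$, the negative part of $\int\theta_if\,d\pi_i$ is at most $\frac16\inf f$, and the positive part is at least $\frac13\inf f$. Hence
$$
\frac12\int_{\omega(0)=x_i}f\,d\pi_i\le\int\theta_i(\omega(0))f(\omega)\,\pi_i(d\omega)\le\int_{\omega(0)=x_i}f\,d\pi_i.\tag{3}
$$

Treat $\omega_1$ and $\omega_{N+1}$ as separate variables. Put $f_2=W(\omega_1,\cdot)$ and
$$
f_{i+1}(\omega')=\int\theta_i(\omega(0))f_i(\omega)W(\omega,\omega')\,\pi_i(d\omega).
$$
Suppose $f_i$ is positive with spread at most $2e^4$. By Eq. (3), $f_{i+1}$ lies between one half and one times a positive mixture of the functions $W(\omega,\cdot)$. So it too is positive with spread at most $2e^4$.

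The integral over $\omega_2,\dots,\omega_N$ is therefore positive, with spread at most $2e^4$ in $\omega_{N+1}$. Integrating in the reverse order gives the same bound in $\omega_1$. On the diagonal $\omega_{N+1}=\omega_1$ the spread is at most $4e^8$. A last application of Eq. (3) shows that Eq. (2) is positive.

For (c), we use Pólya's representation of a convex sequence as a mixture of triangles. Let $\rho(0)=1$ and $\rho(r)=r^{-\eta}/(2-2^{-\eta})$ for $r\ge1$. This sequence is convex and tends to zero, so summation by parts gives
$$
\rho(r)=\sum_{T\ge1}w_T\,(1-r/T)_+,\qquad w_T=T\,[\rho(T-1)-2\rho(T)+\rho(T+1)]\ge0 .
$$
In particular, $\sum_Tw_T=1$. Draw $T$ with probability $w_T$, cut the integers into blocks of length $T$ with a uniform offset, and give each block an independent uniform sign. The resulting spins have mean zero and two-point function $\rho$. Apply part (a) with $a^2=\kappa(2-2^{-\eta})$ and with $q+1$ in place of $q$. ∎

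### 3. Proof of Theorem 2

We use the coupling method for chains with complete connections [13]. By Eq. (1), we can choose $c_0\ge0$ so that the hypothesis implies $\sum_{m\ge0}\Delta_m\le\frac14\ln r$.

Let $i<j$. Start two copies of the sampler from arbitrary values of $\sigma_{\le i}$, and couple each later step maximally. By Lemma 1, if the last $m$ spins agree, the next ones agree with probability at least $e^{-\Delta_m}$. Whatever happened earlier, the copies thus agree throughout a given block with probability at least $r^{-1/4}$.

Put $T=\lfloor\sqrt{r-1}\rfloor$, and place $T$ disjoint blocks of length $T$ strictly between $i$ and $j$. If the copies differ at $j$, then either every block contains a disagreement, or some disagreement directly follows $T$ agreements. Hence
$$
\Pr(\sigma_j\ne\sigma_j')\le e^{-Tr^{-1/4}}+r\Delta_T .
$$
The conditional mean of $\sigma_j$ given $\sigma_{\le i}$ varies by at most twice this bound, so the same quantity bounds $|C_{ij}|$. Since $2^L\le\ln r$, it is less than $\exp(-r^{1/5})$ for large $r$. ∎

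## Appendix B: Depth needed for the energy

### 1. Proof of Theorem 3(a)

All implied constants in this subsection are absolute, and $H=H_{\rm TFIM}$.

*Free fermions.* We recall the standard solution [14, 15]. Let
$$
\gamma_{2j-1}=X_1\cdots X_{j-1}Z_j,\qquad\gamma_{2j}=X_1\cdots X_{j-1}Y_j .
$$
On the sector $\prod_jX_j=\pm1$, the Hamiltonian equals $H_\pm=-i\sum_{m=1}^{2N}\gamma_m\gamma_{m+1}$, with the convention $\gamma_{m+2N}=\mp\gamma_m$. Write $\gamma_m=N^{-1/2}\sum_ke^{ikm}\zeta_k$, where $k\in(-\pi,\pi]$ and $e^{2iNk}=\mp1$. Then $0\le\zeta_k^\dagger\zeta_k\le1$, and
$$
H_\pm=E_\pm+\sum_{0<k<\pi}4\sin k\;\zeta_k^\dagger\zeta_k.\tag{4}
$$
Here $E_+=-2/\sin(\pi/2N)=E_0$ and $E_-=-2\cot(\pi/2N)\ge E_0$.

*One pair of modes.* Take integers $d\ge1$ and $R\ge3$ with $dR\le N/2$. Let $f_m=m^{-1/2}$ for $d\le m<dR$, and $f_m=0$ otherwise. Then $\ln R\le\|f\|_2^2\le\ln R+1$. In either convention, define
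$$
u_t=\frac{\sum_mf_m\gamma_{t-m}}{\|f\|_2},\qquad v_t=\frac{\sum_mf_m\gamma_{t+m}}{\|f\|_2},\qquad Q_t=\frac{1-iu_tv_t}{2}.
$$
The operators $u_t$ and $v_t$ are anticommuting Hermitian unitaries. So $Q_t$ is a projector, and $Q_t=\frac14(u_t-iv_t)^\dagger(u_t-iv_t)$. With $\hat f(k)=\sum_mf_me^{ikm}$, summing over translations gives
$$
\sum_{t=1}^{2N}Q_t=\frac12\sum_k\Lambda(k)\,\zeta_k^\dagger\zeta_k,\qquad\Lambda(k)=\frac{|\hat f(-k)-i\hat f(k)|^2}{\|f\|_2^2}.\tag{5}
$$
By Parseval's identity, $\sum_k\Lambda(k)=4N$.

Almost all of this weight lies in the band $J=[1/(dR),1/d]$ of positive momenta. To see this, note that
$$
\int_m^{m+1}x^{-1/2}e^{ikx}dx=\frac{e^{ik}-1}{ik}\,m^{-1/2}e^{ikm}+O(m^{-3/2}).
$$
The integral of $x^{-1/2}e^{ikx}$ over $(0,\infty)$ is $\sqrt{\pi/k}\,e^{i\pi/4}$. Its parts below $d$ and above $dR$ have modulus at most $2\sqrt d$ and $2/(k\sqrt{dR})$. For $k\in J$, put $e(k)=\sqrt{kd}+(kdR)^{-1/2}\le2$. It follows that
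$$
\hat f(k)=\sqrt{\pi/k}\,\big[e^{i\pi/4}+O(e(k))\big],\qquad\Lambda(k)=\frac{4\pi}{k\|f\|_2^2}\big[1+O(e(k))\big].
$$

The momenta have spacing $\pi/N\le\pi/(dR)$. Comparison with integrals gives
$$
\frac\pi N\sum_{k\in J}\frac1k=\ln R+O(1),\qquad\frac\pi N\sum_{k\in J}\frac{e(k)}k=O(1).
$$
Hence $\sum_{k\in J}\Lambda(k)=4N-O(N/\ln R)$, and the momenta outside $J$ contribute $O(N/\ln R)$ to Eq. (5). Inside $J$ we have $\Lambda(k)=O(1/k)=O\big((dR)^2\sin k\big)$, so Eq. (4) bounds their contribution by a constant times $(dR)^2(H_\pm-E_0)$.

Now keep only the $N$ values of $t$ with $N/2<t\le3N/2$. The discarded terms are nonnegative. The remaining $Q_t$ do not wrap around the ring, so they are the same in both conventions, and they commute with $\prod_jX_j$. Combining the two sectors gives the operator inequality
$$
\sum_{N/2<t\le3N/2}Q_t\le c\,\frac N{\ln R}+c\,(dR)^2\,(H-E_0),\tag{6}
$$
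where $c$ is an absolute constant.

*Three pairs of modes.* Fix an integer $R\ge3$ with $\ln R\ge48c$, and assume $N\ge4\ell_*R^3$. For a given $t$ in the above range, form $u_\alpha,v_\alpha,Q_\alpha$ at the three scales $d_\alpha=2\ell_*R^{\alpha-1}$, where $\alpha=1,2,3$. The six modes have disjoint supports, so they anticommute. For $\alpha=2,3$, consider
$$
(1-2Q_1)(1-2Q_\alpha)=(iu_1u_\alpha)(-iv_1v_\alpha).
$$

A product of two Majorana operators acts only on their sites and the spins between them. The two factors on the right therefore act on opposite sides of a gap of $2\ell_*-1\ge\ell_*$ spins. Also, $iu_1u_2$ anticommutes with $iu_1u_3$, and likewise for $v$. By Lemma 2, the two products have total expectation at most $3/2$.

The projectors commute, so $(1-2Q_1)(1-2Q_\alpha)\ge1-2Q_1-2Q_\alpha$. It follows that $\langle Q_1+Q_2+Q_3\rangle\ge1/8$. Summing over $t$ and applying Eq. (6) at each scale gives
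$$
\frac N8\le\frac N{16}+12c\,R^6\ell_*^2\,\big(\langle H\rangle-E_0\big).\qquad∎
$$

### 2. Proof of Theorem 3(b)

We truncate the conditional probabilities of a slightly off-critical ground state. Aizenman and Warzel [16] control conditional correlations of the off-critical model in a similar way. By enlarging $c_2$, we may assume that $L$ is large. Put $\ell=2^L$, $g=\ell^{4/\ell}$ and $m=g-1=\Theta(L/\ell)$.

We use two sets of known results.

1. For $g>1$, the ring ground states converge locally to a translation-invariant state $\langle\cdot\rangle_g$. It satisfies $\langle Z_0Z_r\rangle_g^{1/r}\to1/g$ and, with $s=\sin(k/2)$ [14],
$$
\langle Z_0Z_1+X_0\rangle_g=\frac1\pi\int_0^\pi\frac{2(1+g)s^2}{\sqrt{m^2+4gs^2}}\,dk.\tag{7}
$$
2. In a finite zero-field Ising ferromagnet, $\langle\sigma_i\sigma_k\rangle\ge\langle\sigma_i\sigma_j\rangle\langle\sigma_j\sigma_k\rangle$ by Griffiths' inequality. For any fixed values of any other spins $\sigma_S$,
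$$
0\le\operatorname{Cov}(\sigma_i,\sigma_j\mid\sigma_S)\le\langle\sigma_i\sigma_j\rangle .
$$
The lower bound is the FKG inequality. The upper bound is due to Ding, Song and Sun [17, Corollary 1.3].

Let $\mu$ be the Born distribution of $\langle\cdot\rangle_g$. By the Trotter formula it is a limit of marginals of finite ferromagnets, so it inherits these inequalities. Griffiths' inequality gives $\langle Z_0Z_r\rangle_g\le\lim_n\langle Z_0Z_{nr}\rangle_g^{1/n}=g^{-r}$. Hence
$$
0\le\operatorname{Cov}_\mu(\sigma_i,\sigma_j\mid\sigma_S)\le g^{-|i-j|}.\tag{8}
$$

*Bounded conditionals.* Let $\varphi>0$ be a ring ground state and $V$ the diagonal part of the Hamiltonian. Write $x^i$ for $x$ with spin $i$ flipped. Choose $x$ to maximize $r=\varphi(x^i)/\varphi(x)$, and put $y=x^i$. For $j\ne i$, maximality gives $\varphi(y^j)/\varphi(y)\le\varphi(x^j)/\varphi(x)$. The eigenvalue equation reads $V(x)-E_0=g\sum_j\varphi(x^j)/\varphi(x)$. Subtracting the same equation at $y$ yields
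$$
g\,(r-1/r)\le V(x)-V(y)\le4 .
$$
Thus $r<5$, and all single-spin conditional probabilities of $\mu$ are at least $1/26$.

For two spins with $\Pr(\sigma_i=1)=p$, the covariance equals $4p(1-p)$ times the change in $\Pr(\sigma_j=1\mid\sigma_i)$ between $\sigma_i=-1$ and $\sigma_i=1$. By Eq. (8), conditioning on one more spin at distance greater than $\ell$ therefore changes a conditional probability by a factor $1+O(\ell^{-4})$.

*The network.* Use the window rule that draws $\sigma_n$ from $\mu$, conditioned on the last $\min(n-1,\ell)$ spins. It has $|o_n|\le\ln5<2$, so Lemma 3 applies with $G=4/\lambda$. Let $\nu$ be its distribution. By induction, $\nu$ and $\mu$ agree on any $\ell+1$ consecutive sites. Every bond except $Z_NZ_1$ thus has expectation $\langle Z_0Z_1\rangle_g$.

For the field term at $i$, let $I=[i-\ell,i+\ell]\cap[1,N]$. The chain-rule expansions of the marginals $\nu_I$ and $\mu_I$ differ in at most $\ell$ factors. Each of these differs by at most $\ell$ conditioning spins, all at distance greater than $\ell$. Hence $\nu_I/\mu_I=1+O(\ell^{-2})$ uniformly. The ratio $\nu(\sigma^i)/\nu(\sigma)$ depends only on $\sigma_I$, so
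$$
\langle X_i\rangle_\Psi=\sum_x\sqrt{\nu_I(x)\nu_I(x^i)}\ge\sum_x\sqrt{\mu_I(x)\mu_I(x^i)}-O(\ell^{-2})\ge\langle X_0\rangle_g-O(\ell^{-2}).
$$
The last step is the Cauchy–Schwarz inequality over the spins outside $I$, applied on finite rings before taking the limit.

The integrand of Eq. (7) is at least $2s^2/\sqrt{s^2+m^2}\ge2s-\min(2s,m^2/s)$. Therefore
$$
\langle Z_0Z_1+X_0\rangle_g\ge\frac4\pi-O\big(m^2\ln(1/m)\big)=\frac4\pi-O(L^34^{-L}).
$$
The bond $Z_NZ_1$ costs at most $2$ more than the others, and the critical ground-state energy is at least $-4N/\pi-1$. This proves the claim. ∎

### 3. Proof of Theorem 4

*(a)* We use the string operators that localize entanglement in the Cluster state [4, 18]. Choose the integer $r$ with $2r\in\{\ell_*,\ell_*+1\}$. For a run of bulk terms $K_j,\dots,K_{j+2r+1}$, the products of alternate terms are
$$
\begin{aligned}
O_1&=X_{j-1}Z_jZ_{j+2}\cdots Z_{j+2r}X_{j+2r+1},\\
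O_2&=X_jZ_{j+1}Z_{j+3}\cdots Z_{j+2r+1}X_{j+2r+2}.
\end{aligned}
$$
Both are diagonal on $[j+1,j+2r]$. Their left parts $X_{j-1}Z_j$ and $X_j$ anticommute, and so do their right parts. Since the $K_k$ are commuting Hermitian unitaries, Lemma 2 gives
$$
\sum_{k=j}^{j+2r+1}\langle1-K_k\rangle\ge\langle2-O_1-O_2\rangle\ge\frac12 .
$$
There are at least $\lfloor(N-3)/(\ell_*+3)\rfloor$ disjoint runs, and all other terms of $H_{\rm Cl}+N$ are nonnegative.

*(b)* We cut the chain into segments and use the exact Cluster signs within each. A window rule does not know its position far from the boundary, so the cuts are chosen by the configuration, as in the marker method of ergodic theory.

Assume again that $L$ is large, and put $\ell=2^L$. Take $o_n=0$, so that the bits $s_n=(1-\sigma_n)/2$ are uniform. Choose the integer $w$ with $4\ln\ell/\ell\le2^{-w}<8\ln\ell/\ell$. Call $t$ a *marker* if $t=0$ or if the $w$ bits ending at $t$ read $10\cdots0$. Let $\tau(n)$ be the last marker strictly before $n$. If $n-\tau(n)$ is even and at most $\ell/2$, set
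$$
\phi_n=\pi s_n\Big(\sum_{\tau(n)<i<n,\ \ i-\tau(n)\text{ odd}}s_i\ \bmod 2\Big).
$$
Otherwise set $\phi_n=0$. This is a window rule of range $\ell$. Subtracting $\pi/2$ from all phases changes only a global phase, so Lemma 3 applies with $G=4/\lambda$.

The segment $\{n:\tau(n)=t,\ n-t\le\ell/2\}$ contributes the sign $(-1)^{\sum s_is_j}$. The sum runs over its sites $i<j$ with $i-t$ odd and $j-t$ even. If $k-1$, $k$ and $k+1$ lie in this segment, flipping bits $k-1$ and $k+1$ changes the sum by $s_k$ modulo two, for either parity of $k-t$. Hence $(K_k\psi)(\sigma)=\psi(\sigma)$ unless one of the following events occurs.

1. The original or the flipped configuration has a marker in $[k-1,k+w]$. This has probability at most $2(w+2)2^{-w}=O(L^2/\ell)$.
2. We have $k+1-\tau(k-1)>\ell/2$. Then the $\ell/2-2$ bits ending at $k-2$ avoid the pattern $10\cdots0$.

Let $q_T$ be the probability that $T$ uniform bits avoid the pattern. The pattern cannot overlap itself, so $q_{T-1}-q_T=2^{-w}q_{T-w}\ge2^{-w}q_{T-1}$ for $T\ge w$. The second event therefore has probability at most $(1-2^{-w})^{\ell/4}\le1/\ell$.

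Thus $\langle K_k\rangle\ge1-O(L^2/\ell)$ for every $k$. The three boundary terms cost at most $6$. ∎

With $t=0$ as the only marker and no limit on the segment length, the same phases satisfy every $K_k$ exactly. Computing them requires only the parity of $n$ and one running sum modulo two. This is the non-contracting example mentioned in Sec. IV.

## Appendix C: Auxiliary Lemmas

**Lemma 1 (Forgetting).** *Consider a $(\lambda,G)$-stable network and two configurations that agree on all sites in $[n-m,n-1]$. For each $s=\pm1$, their values of $\ln p_n(s)$ differ by at most $\Delta_m$, and their values of $\phi_n(s)$ differ by at most $\Delta_m/2$.*

*Proof.* Put $\Gamma=4G/(1-\lambda)$. We show by induction on $l$ and $n$ that, for every integer $m$ with the stated agreement, the two values of $h_n^{(l)}$ differ by at most $\Gamma\lambda^{m/2^l}$. This is clear for $l=0$ and for $n\le0$.

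Let $z=\lambda^{m/2^l}$. If $\Gamma z\ge2$, the claim follows from boundedness. Otherwise $Gz<(1-\lambda)/2\le1-\sqrt\lambda$. By stability and the induction hypothesis, the difference is at most
$$
\lambda\,\Gamma\lambda^{(m-2^{l-1})/2^l}+G\,\Gamma\lambda^{m/2^{l-1}}=\Gamma z\,(\sqrt\lambda+Gz)\le\Gamma z .
$$
The outputs therefore differ by at most $G\Gamma\lambda^{m/2^L}=\Delta_m/2$. Finally, $|\partial\ln p_n(s)/\partial o_n|\le2$. ∎

**Lemma 2 (Witness inequality).** *Split the chain into three consecutive intervals, with at least $\ell_*$ sites in the middle one. For $\alpha=1,2$, let $O_\alpha=A_\alpha\otimes D_\alpha\otimes B_\alpha$ be a product of Hermitian unitaries on these intervals. Suppose that $D_1$ and $D_2$ are diagonal, $A_1A_2=-A_2A_1$ and $B_1B_2=-B_2B_1$. Then every $(\lambda,G)$-stable network satisfies $\langle O_1+O_2\rangle_\Psi\le3/2$.*

*Proof.* Define $\Psi'$ by computing the outputs at sites of the right interval as though all spins of the left interval were $+1$. This state is autoregressive, so it is normalized. By Lemma 1 and Eq. (1), $\psi'(\sigma)=e^{z(\sigma)}\psi(\sigma)$ with $|z(\sigma)|\le1/10$. Hence $\|\Psi'-\Psi\|_2\le e^{1/10}-1<1/8$.

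For each value of the middle spins, $\Psi'$ is a product of a left state and a right state. Anticommuting Hermitian unitaries satisfy $\langle A_1\rangle^2+\langle A_2\rangle^2\le1$ in any state, and likewise for $B_1$ and $B_2$. By the Cauchy–Schwarz inequality, each such product state has
$$
|\langle A_1\rangle\langle B_1\rangle|+|\langle A_2\rangle\langle B_2\rangle|\le1 .
$$
This is the usual argument for stabilizer witnesses [19]. The $D_\alpha$ are diagonal, so averaging over the middle spins gives $\langle O_1+O_2\rangle_{\Psi'}\le1$. Since $O_1+O_2$ has operator norm at most $2$, replacing $\Psi'$ by $\Psi$ changes the expectation by at most $1/2$. ∎

**Lemma 3 (Window rules).** *Let $\ell=2^L$, $0<\lambda<1$ and $b\ge1$. Every window rule of range $\ell$ with outputs in $[-b,b]$ is realized by a $(\lambda,2b/\lambda)$-stable network with $L$ layers and width at most $2^{\ell+2}$. Each cell is an affine map followed by ReLU, and the readout is affine.*

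*Proof.* For a nonempty word $y$, let $\chi_n[y]$ equal $1$ if $y$ occurs in the chain ending at site $n-1$, and $0$ otherwise. Layer $l$ stores $\chi_n[y]$ for $|y|\le2^{l-1}$, and it stores $\lambda\chi_n[y]$ for $|y|\le2^l$.

Entries for words of length at most $2^{l-1}$ are copied from the layer below, with weight at most $1/\lambda$. A longer word has the form $yz$ with $|z|=2^{l-1}$, and
$$
\lambda\chi_n[yz]=\operatorname{ReLU}\big(\lambda\chi_{n-2^{l-1}}[y]+\lambda\chi_n[z]-\lambda\big).
$$
Each unit thus has recurrent weight at most $\lambda$ and input weight at most $1/\lambda$.

Let $f$ be the window rule, and let $y^-$ be $y$ without its first letter. By telescoping, the required output is
$$
f(\varnothing)+\sum_{1\le|y|\le\ell}\big[f(y)-f(y^-)\big]\chi_n[y],
$$
which is affine in the top layer. Two distinct top-layer vectors that occur differ by at least $\lambda$, and their outputs differ by at most $2b$. The readout therefore has gain at most $2b/\lambda$. ∎

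## References

[1] M. Hibat-Allah, M. Ganahl, L. E. Hayward, R. G. Melko and J. Carrasquilla, "Recurrent neural network wave functions," Phys. Rev. Research **2**, 023358 (2020).

[2] A. B. Ayub, A. M. Aboussalah and M. Hibat-Allah, "Geometry-induced long-range correlations in recurrent neural network quantum states," arXiv:2604.08661.

[3] S. Chang et al., "Dilated recurrent neural networks," arXiv:1710.02224.

[4] T.-H. Yang, M. Soleimanifar, T. Bergamaschi and J. Preskill, "When can classical neural networks represent quantum states?" arXiv:2410.23152.

[5] Y. Lu, S. Bharadwaj, D. Rathore and D. Luo, "Information-theoretic scaling laws of neural quantum states," arXiv:2603.23468.

[6] D. Qian and J. Wang, "Memory requirements and learning horizons in autoregressive neural quantum states," arXiv:2612.36616.

[7] T.-G. Kim-Morgen, L. Wang and G.-L. Ma, "Geometric memory thresholds and hidden bias in learning equilibrium states," arXiv:2612.40083.

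[8] B. Jobst, A. Smith and F. Pollmann, "Finite-depth scaling of infinite quantum circuits for quantum critical points," Phys. Rev. Research **4**, 033118 (2022).

[9] J. Miller and M. Hardt, "Stable recurrent models," ICLR (2019).

[10] S. J. Summers and R. Werner, "Bell's inequalities and quantum field theory. II," J. Math. Phys. **28**, 2448 (1987).

[11] D. Dudal and K. Vandermeersch, "Near-Tsirelson Bell-CHSH violations in quantum field theory via Carleman and Hankel operators," arXiv:2604.05109.

[12] M. S. Guimaraes, I. Roditi and S. P. Sorella, "Majorana bilinears, compact modular seeds and the approach to the Tsirelson bound," arXiv:2610.04729.

[13] X. Bressaud, R. Fernández and A. Galves, "Decay of correlations for non Hölderian dynamics. A coupling approach," Electron. J. Probab. **4**, no. 3 (1999).

[14] P. Pfeuty, "The one-dimensional Ising model with a transverse field," Ann. Phys. **57**, 79 (1970).

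[15] G. B. Mbeng, A. Russomanno and G. E. Santoro, "The quantum Ising chain for beginners," SciPost Phys. Lect. Notes 82 (2024).

[16] M. Aizenman and S. Warzel, "Entanglement entropy bounds for pure states of rapid decorrelation," arXiv:2406.10194.

[17] J. Ding, J. Song and R. Sun, "A new correlation inequality for Ising models with external fields," arXiv:2107.09243.

[18] F. Verstraete, M. A. Martín-Delgado and J. I. Cirac, "Diverging entanglement length in gapped quantum spin systems," Phys. Rev. Lett. **92**, 087201 (2004).

[19] G. Tóth and O. Gühne, "Entanglement detection in the stabilizer formalism," Phys. Rev. A **72**, 022340 (2005).
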